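# Limits of Predicting Countries' Survival in the Power Allocation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the power allocation game of Li and Morse, each of $n$ countries ends up safe, precarious or unsafe, so the equilibria fall into at most $3^n$ classes. This paper shows that, when a profitable deviation means a Pareto improvement or a self-rescue, the maximum number of classes is exactly $3^n-2^n+1$ for every $n\ge30$. The maximum is attained with nearly equal powers and at most 60 relations per country, whereas environments of bounded degree without friends have exponentially fewer classes. Under the same notion of equilibrium, the possible families of survivor sets within a designated group of countries are exactly the nonempty families closed under supersets. A denser environment is also constructed in which all but an exponentially small fraction of the $3^n$ outcomes occur in equilibrium for *every* choice of preferences satisfying the axioms of the game.

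## I. Introduction

In the *power allocation game* (PAG) of [2], countries on a signed network divide their power between aiding friends and attacking adversaries. Li, Morse, Liu and Başar [1] use this game to ask which countries survive. They bound the number of equilibrium classes by $3^n$. They show that among mutual adversaries, each weaker than the rest combined, any one country can be the sole survivor [1, Theorem 3]. They also give conditions for a unique prediction [1, Theorem 6].

These results raise a question from two sides. How far can the bound $3^n$ be lowered, and how far can the sole-survivor theorem be extended? The answer measures how much equilibrium reasoning alone can say about survival.

The bound $3^n$ is repeated in [3] and [4]. The former relates balanced equilibria to Hall's theorem and network flows. The latter computes the equilibrium classes by testing the $3^n$ candidates in turn. Zhang, Li and Mei [5] study an integer version in which countries may trade one goal for another. They prove that some equilibrium lets every country survive, and that three or more mutual adversaries cannot all be safe. None of these works determines the largest possible number of classes.

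This paper shows that the two sides of the question meet. An accounting identity excludes $2^n-1$ outcomes, and for $n\ge30$ a single environment of bounded degree realizes all the others, under the notion of equilibrium fixed in Section II. In that environment every nonempty set of countries is the set of survivors at some equilibrium.

The difficulty is that the extreme outcomes call for opposite features. For adversaries all to be safe, friends are needed. But friends rescue one another, and a sole survivor leaves very little surplus power with which to prevent rescues. The construction borrows from [1] the idea of letting countries exhaust each other, and from [3] the use of flows.

Section II reviews the game. Section III gives the construction, a version valid for all preferences, and the upper bound without friends. Section IV determines which predictions about a group's survival are possible, in the spirit of universality results such as [6].

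## II. The Power Allocation Game

Each country $i$ has a power $p_i\ge0$, a set $\mathcal F_i$ of friends and a disjoint set $\mathcal A_i$ of adversaries. Both relations are symmetric. A strategy of $i$ divides $p_i$ into nonnegative real amounts: *aid* $u_{ij}$ for $j\in\mathcal F_i$, *attacks* $u_{ij}$ for $j\in\mathcal A_i$, and a *reserve* $u_{ii}$. At an allocation $U=[u_{ij}]$, the support of $i$ and the threat against it are
$$\sigma_i=u_{ii}+\sum_{j\in\mathcal F_i}u_{ji}+\sum_{j\in\mathcal A_i}u_{ij},\qquad \tau_i=\sum_{j\in\mathcal A_i}u_{ji}.$$
Its *margin* is
$$\mu_i=\sigma_i-\tau_i=p_i+(\text{aid received})-(\text{aid given})-\tau_i.\tag{1}$$

Country $i$ is *safe*, *precarious* or *unsafe* according as $\mu_i$ is positive, zero or negative. It *survives* if $\mu_i\ge0$, and otherwise $|\mu_i|$ is its *deficit*. The vector of states is the *outcome*. Equilibria with the same outcome form a *class*.

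Summing (1) gives $\sum_i\mu_i=\sum_i p_i-\sum_i\tau_i\ge0$. Hence either some country is safe or all are precarious. The $3^n-2^n+1$ outcomes with this property will be called *feasible*.

The *goals* of $i$ are that it survives, that each friend survives, and that each adversary is not safe. Axiom 1 of [1] says that $i$ weakly prefers $V$ to $U$ if every goal met at $U$ is met at $V$. Axiom 2 says that $i$ strictly prefers surviving to being unsafe. Since the axioms give only a partial order, two notions must be distinguished.

- A deviation is *profitable* if it takes the deviator from unsafe to surviving, or if it keeps all of the deviator's met goals and meets another. An **equilibrium** is an allocation with no profitable deviation.
- An equilibrium is **unconditional** if no deviation meets any unmet goal of the deviator. By Axiom 1, it is then a Nash equilibrium for all preferences satisfying the axioms, including the goal-counting preferences of [5].

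The first notion is the Pareto reading of the Li–Morse model described in [5], and the examples of [1] require it. For instance, Allocation III in [1, Example 2] is an equilibrium, although country 1 could exchange one goal for another.

The *free power* of $i$ is
$$f_i=p_i-\sum_k\max\{0,\,u_{ik}-|\mu_k|\},$$
where $k$ runs over the surviving friends of $i$ and the adversaries of $i$ that are not safe. It is continuous in $(p,U)$ wherever no margin is zero.

**Lemma 1.** *An allocation is an equilibrium if*

*(a) the deficit of each unsafe country exceeds the total aid it gives, and*

*(b) $f_i<u_{ik}+|\mu_k|$ whenever $k$ is an unsafe friend or a safe adversary of $i$.*

*If (b) also holds with $p_i$ in place of $f_i$, the equilibrium is unconditional.*

*Proof:* By (1) and (a), no unsafe country can rescue itself. To keep a met goal concerning $k\ne i$, country $i$ must allocate at least $\max\{0,u_{ik}-|\mu_k|\}$ to $k$. To gain an unmet goal concerning $k$, it must allocate at least $u_{ik}+|\mu_k|$. Both claims follow from the budget constraint. ∎

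**Lemma 2.** *If $w$ is unsafe in an equilibrium outcome, then changing its state to precarious gives another equilibrium outcome.*

*Proof:* Let $U$ be the equilibrium. Obtain $U'$ by multiplying all attacks on $w$ by $\sigma_w/\tau_w$ and moving the savings to reserve. This makes $w$ precarious and changes no other margin.

Suppose that a strategy is profitable for $i$ at $U'$, and let $i$ play it at $U$. The states of countries other than $w$ change in the same way in both cases. Every goal concerning $w$ is met at $U'$, so the goal gained concerns another country, and it is also gained at $U$. A self-rescue is therefore profitable at $U$ as well.

For the other kind of profitable deviation, it remains to check that no goal concerning $w$ is lost at $U$. If $i$ is $w$ or a friend of $w$, that goal was not met at $U$. If $i$ is an adversary of $w$, it keeps the goal, because the other attacks on $w$ are at least as large in $U$ as in $U'$. So the strategy is profitable at $U$, a contradiction. ∎

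In particular, a class with an unsafe country is never the only class, contrary to what is stated in Examples 1 and 4 of [1].

Write $\mathcal A(X)=\bigcup_{k\in X}\mathcal A_k$, and write $q(X)=\sum_{k\in X}q_k$ for any vector $q$. The supply–demand theorem [7] will be used in the following form. Given $q\ge0$, there are attacks with $\tau_k=q_k$ for all $k$ if and only if $q(X)\le p(\mathcal A(X))$ for every set $X$.

## III. Countries' Survival

### A. Survival with Friends

**Example 1.** Let $z\ge6$ and $m\ge z+4$. A *block* $B$ is the following environment.

1. *Countries.* There are a hub $h$, pairs of *partners* $\{a_r,b_r\}$ for $1\le r\le m$, and a set $L$ of $z$ *loners*. The countries $a_1,b_1$ are *large*. The other $d=2m-2$ pair members are *ordinary*. The *core* is $C=B\setminus L$.
2. *Friends.* Each $a_r$ is a friend of $h$ and of $b_r$. Thus the friendships form a tree on $C$.
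3. *Adversaries.* Members of different pairs are adversaries. Each loner is an adversary of $h$ and of every ordinary country. The hub is also an adversary of $b_2,\dots,b_m$.

There are no other relations. Since $|B|=2m+z+1$, the choices $z=6$ and $z=7$ give blocks of every size at least 30. Every country in a block has at least $z+9$ adversaries.

**Lemma 3.** *Let all powers in a block be 1. Let $w:B\to\{0,1,2\}$ be at most 1 on $L$, with $w(B)<|B|$. Then*
$$w(X)<|\mathcal A(X)|\quad\text{for every nonempty }X\subseteq B.\tag{2}$$
*Consequently there are attacks with $\tau_k>w_k$ where $w_k>0$, and $\tau_k=0$ elsewhere.*

*Proof:* If $\mathcal A(X)=B$, then (2) is immediate. Otherwise some country $v$ has no adversary in $X$.

If $v\ne h$, then $X$ contains at most three core countries, so $w(X)\le z+6<|\mathcal A(X)|$.

If $v=h$, then $X\subseteq\{h,b_1,a_1,\dots,a_m\}$. When $X$ contains at most one ordinary country, $w(X)\le8<|\mathcal A(X)|$. When it contains at least two, $\mathcal A(X)=B\setminus\{h\}$ and $w(X)\le2m+4<2m+z$.

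Finally, apply the supply–demand theorem to $q=(1+\epsilon)w$ with $\epsilon>0$ small. ∎

When all powers are 1, call an allocation a *plan for* a set $S$ if the following hold.

- **(P1)** No member of $S$ is attacked, gives aid or receives aid.
- **(P2)** Every country outside $S$ is unsafe and satisfies (a), and (b) holds whenever $k$ is an unsafe friend of $i$.

A plan rules out profitable rescues. The safe countries will be protected afterwards, by perturbing the powers.

**Lemma 4.** *Let all powers in a block be 1. Every nonempty $S\subseteq B$ has a plan. The empty set also has a plan, provided that a prescribed ordinary country, the* port, *receives an outside attack of any given size $\theta\in(0,1]$.*

*Proof:* Suppose first that $|S|>|C\setminus S|$. Apply Lemma 3 with $w=0$ on $S$, $w=2$ on $C\setminus S$, and $w=1$ on $L\setminus S$. No aid is given, and every unsafe country with a friend has deficit greater than 1. This is a plan.

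Now suppose that $|S|\le|C\setminus S|$, and let $W$ be the set of pair members outside $S$. Then
$$2(|W|+1)\ge|C\setminus S|+|S|=2m+1+|S\cap L|.$$
Hence $|W|\ge m$, and $|W|\ge m+2$ if $|S\cap L|\ge4$. The idea is to arrange $W$ in sequences of increasing deficit, and to tie down each country's partner in an attack on the preceding country.

*Step 1: Slots.* Each loner outside $S$ provides one *slot*, meaning a place for an attack of size 1.

If this gives fewer than two slots, then $|S\cap L|\ge5$. So $W$ contains at least two whole pairs, and one of them, $\{a_r,b_r\}$, is ordinary. Let $a_r$, the *donor*, give its whole power to $b_r$. Let $b_r$ provide two slots, and delete this pair from $W$.

In either case $|W|\ge m$, and the number $y$ of slots satisfies $2\le y\le z$. If there is a donor, then $y\le3$.

*Step 2: Helpers.* Put $c=0$ if $h\in S$. Otherwise put $c=1$ if $|S|\le1$, and $c=2$ if $|S|\ge2$. Put $e=\max\{0,y+c-z\}$ if $S\ne\emptyset$, and $e=0$ if $S=\emptyset$. Then $e\le2$.

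If $e>0$, then $y\ge z-1\ge5$, there is no donor, and $h\notin S$. In that case
$$e=c-|S\cap L|\le|S|-|S\cap L|,$$
so $S$ contains at least $e$ pair members. Choose $e$ of them and call their partners *helpers*.

*Step 3: Sequences.* The set $W$ contains at least $m-2\ge z+2$ ordinary countries. Choose $y-2$ of them that are not helpers, including the port if $S=\emptyset$. Regard each as a sequence of length one.

At least four ordinary members of $W$ remain. List them so that no two consecutive entries are partners. This is possible by Dirac's theorem [8]: a graph on $s\ge3$ vertices with minimum degree at least $s/2$ is Hamiltonian. Insert $a_1$ after the first listed country if $a_1\in W$, and $b_1$ after the second listed country if $b_1\in W$.

The result is the *long sequence*. Its first member and its last two members are ordinary, and consecutive members belong to different pairs. Thus $W$ is partitioned into $y-1$ sequences.

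*Step 4: Attacks of size 1.*

- The hub attacks one slot.
- Each sequence $k_1,\dots,k_q$ is assigned its own remaining slot $k_0$. For $1\le t\le q$, the partner of $k_t$ attacks $k_{t-1}$.
- The helpers attack $e$ distinct sequences of length one. The last member of each other sequence is attacked by a separate loner.
- Another $c$ loners attack the hub. If there is a donor, one more loner attacks it.

Each of these attacks is between adversaries, and no country is used twice. With a donor, at most $2+2+1<z$ loners are needed. Without one, $y-1-e+c$ are needed. This number is at most $z-1$ if $S\ne\emptyset$, and equals $z$ if $S=\emptyset$. In the last case, let the loner attacking the port contribute only $1-\theta$.

In every case some loner, the *spare*, has a positive reserve. The donor, and the hub if $c=2$, now have margin $-1$. All other countries outside $S$ have margin 0.

*Step 5: Small increments.* For small $\epsilon>0$, increase the threats by the following amounts:

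- $\epsilon$ on the donor and on each country providing a slot;
- $(t+1)\epsilon$ on the $t$-th member of each sequence, except the last member of the long sequence;
- $\sqrt\epsilon$ on that last member, and on the hub if $h\notin S$.

The partner of that last member is ordinary, and will be called the *relay*. It supplies the increments on loners and large countries by withdrawing $O(\epsilon)$ from its target, which is also ordinary. The spare replaces the withdrawn amount and supplies all other increments. These go only to ordinary countries and the hub, and they total $O(\sqrt\epsilon)$, so the spare can afford them.

*Step 6: Verification.* Property (P1) holds, and all countries outside $S$ are unsafe. Only the donor gives aid, and its deficit is $1+\epsilon$, so (a) holds. For (b), consider each unsafe country $k$ that has a friend.

1. Let $k$ be the $t$-th member of a sequence. Its partner has free power $t\epsilon<(t+1)\epsilon$, unless that partner is the relay, whose free power is $O(\epsilon)<\sqrt\epsilon$. The only other possible friend of $k$ is the hub, whose free power $\epsilon$ is also below the deficit of $k$.
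2. Let $k$ be the donor, or the hub when $c=2$. Its deficit exceeds 1.
3. Let $k$ be the donor's partner. Its only friend $i$ is the donor, and $u_{ik}=1\ge f_i$.
4. Let $k$ be the hub when $c=1$. Then $|S|\le1$ and there is no donor. For each $r$, either $b_r$ belongs to a sequence, or $S=\{b_r\}$. In the latter case $y=z$, $e=1$ and $a_r$ is the helper. In both cases $f_{a_r}=O(\epsilon)<\sqrt\epsilon$.

Thus (P2) holds for small $\epsilon$. ∎

**Theorem 1 (Every Feasible Outcome).** *For every $n\ge30$ there is a connected environment on $n$ countries, each with at most 60 relations, in which every feasible outcome is an equilibrium outcome. The powers can be taken arbitrarily close to 1, and the conclusion persists under all sufficiently small changes of the powers. In particular, the maximum number of equilibrium classes of a PAG with $n\ge30$ countries is exactly*
$$3^n-2^n+1.$$

*Proof:* The upper bound was obtained from (1). For the construction, divide the countries into blocks of sizes between 30 and 59, arranged in a row. Choose an ordinary port in each block, and make consecutive ports adversaries. Each country then has at most $58+2$ relations.

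Fix a nonempty set $S$. Steps 1–3 construct an equilibrium at which $S$ is safe and all other countries are unsafe.

*Step 1: A plan for the whole environment.* Take all powers equal to 1, and give each block meeting $S$ its plan from Lemma 4.

While an untreated block remains, choose one adjacent to a treated block. Let the port of the treated block multiply its attacks and aid by $1-\theta$, and attack the new port with $\theta$. The inequalities in (P2) are strict, so for small $\theta$ they persist in all treated blocks. Now apply the second part of Lemma 4 to the new block. Making the new port unsafe can only lower the free power of the old port. The process ends with a plan for $S$.

*Step 2: Perturbation.* For small $\eta>0$, give the large countries power $1+\eta$, the loners power $1+\eta^2$, and all others power 1. Multiply all attacks and aid in the plan by $1-\sqrt\eta$. Every country then has a reserve of at least $\sqrt\eta$. The following additions are paid from the reserves.

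*Blocks whose core is not contained in $S$.* Choose a core country outside $S$. From it, send aid $2\eta$ along the friendship tree to each core member of $S$, with intermediate countries passing the amount on. Each core member of $S$ then has margin at least $1+2\eta$.

*Blocks whose core is contained in $S$.* By (P1), the large countries have spent nothing so far. Put $\gamma=2(d+1)\eta^2$ and allocate as follows.

- Country $b_1$ gives $1+\eta$ to $a_1$.
- Country $a_1$ gives $1+\eta-\gamma$ to $b_1$, and $\gamma$ to the hub.
- The hub gives $4\eta^2$ to each ordinary $a_r$, which gives $2\eta^2$ to $b_r$.
- Each ordinary country attacks each large country with $\eta/d$.

By (1), the hub and the ordinary countries have margin $1+2\eta^2$, while $\mu_{a_1}=1$ and $\mu_{b_1}=1-\gamma$. Each large country gives its partner $\eta$ more than that partner's margin. Hence $f_{a_1},f_{b_1}\le1$.

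*Step 3: Verification.* As $\eta\to0$, all margins converge to those of the plan. So do all strategies, except those of large countries in blocks of the second kind, and such countries are safe and have no unsafe friend. Therefore, for small $\eta$, the members of $S$ are safe and (P2) still holds.

It remains to check (b) when $k$ is a safe adversary of $i$.

1. If $k$ is a loner, then $\mu_k=1+\eta^2>1=p_i$.
2. If $k$ is a core country in a block of the first kind, then $\mu_k\ge1+2\eta>p_i$.
3. If $k$ is the hub or an ordinary country in a block of the second kind, then $\mu_k=1+2\eta^2>1+\eta^2\ge f_i$.
4. If $k$ is large in a block of the second kind, then $i$ is ordinary, and $u_{ik}+\mu_k\ge\eta/d+1-\gamma>1=p_i$ for small $\eta$.

By Lemma 1, the allocation is an equilibrium. There are finitely many sets $S$, so one $\eta$ serves for all of them. All margins are nonzero, and (a) and (b) are strict. Hence rescaling each strategy preserves these equilibria under small changes of the powers.

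*Step 4: Precarious countries.* By Lemma 2, any subset of the unsafe countries can be made precarious. This gives every outcome with a safe country.

Finally, (2) applied to indicator functions gives $|X|<|\mathcal A(X)\cap B|$ for every nonempty proper subset $X$ of a block $B$. Also $\mathcal A(B)\supseteq B$. So for all powers near 1, the supply–demand theorem gives attacks within the blocks with $\tau_k=p_k$ for every $k$. With no aid, every country is precarious and every goal is met. This equilibrium gives the last feasible outcome. ∎

Some of these equilibria may disappear when countries are willing to exchange one goal for another. The next theorem shows that no choice of preferences lowers the bound $3^n$ by a constant factor.

**Theorem 2 (Arbitrary Preferences).** *For every $n\ge30$ there is an environment on $n$ countries, with no bound imposed on degrees, in which at least $(1-2e^{-n/648})\,3^n$ outcomes occur at unconditional equilibria. In other words, these outcomes occur in equilibrium for all preferences satisfying the axioms.*

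*Proof:* Choose $z\in\{\lfloor n/3\rfloor-3,\lfloor n/3\rfloor-4\}$ with $n-z$ odd, and put $m=(n-z-1)/2$. Then $z\ge\max\{6,n/6\}$ and $m\ge z+4$. Take a single block with the perturbed powers of Theorem 1.

Consider an outcome with safe set $S$ whose set $R$ of unsafe core countries satisfies $0<|R|<|S|$. Apply Lemma 3 with $w=0$ on $S$, $w=2$ on $R$, and $w=1$ elsewhere. Perturb this allocation as for a block of the first kind, sending the aid from a member of $R$. For small $\eta$:

- every country outside $S$ is unsafe and satisfies (a);
- every member of $R$ has deficit greater than $1+\eta$;
- every member of $S$ has a margin greater than the power of each of its adversaries.

Now reduce the attacks on the countries that are to be precarious until their margins are zero. The only unsafe countries with friends are those in $R$. By Lemma 1, the result is an unconditional equilibrium. Again one $\eta$ serves for all these outcomes.

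To count them, choose the $n$ states independently and uniformly. Then $|S|-|R|$ is a sum of $n$ independent variables in $[-1,1]$, with total mean $z/3$. Hoeffding's inequality [9] bounds the probability that such a sum falls at least $t$ below its mean by $e^{-t^2/(2n)}$. Thus
$$\Pr(|S|\le|R|)\le e^{-z^2/(18n)}\le e^{-n/648}.$$
Also $\Pr(R=\emptyset)=(2/3)^{2m+1}\le(2/3)^{n/2}\le e^{-n/648}$. ∎

### B. Survival without Friends

The friendships in Theorem 1 are essential, and at bounded degree they account for an exponential factor.

**Theorem 3.** *If no country has a friend and each has at most $D\ge1$ adversaries, then the number of equilibrium classes is at most*
$$3^n\,(1-3^{-D})^{\,n/(D+1)^4}.$$

*Proof:* For each country $v$, there is a nonempty set $X_v$ of at most $D$ countries, within distance 2 of $v$, on which some assignment of states never occurs in equilibrium.

If $v$ has no adversary, take $X_v=\{v\}$, since $v$ is never unsafe. Otherwise take an adversarial pair $\{i,j\}$ containing $v$, with $p_i\ge p_j$, and let $X_v=\mathcal A_i$. If all of $X_v$ were safe, then $i$ could attack $j$ with its whole power, gaining a goal and losing none.

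A ball of radius 4 contains at most $(D+1)^4$ countries. So one can choose at least $n/(D+1)^4$ countries at pairwise distance at least 5. Their sets $X_v$ are disjoint, and on each of them at most a fraction $1-3^{-D}$ of the assignments can occur. ∎

## IV. Possible Predictions for Survival

Let $K$ be a designated group of countries in a possibly larger environment. Each equilibrium determines the set of members of $K$ that survive. The collection of these sets is the *survivor family* of $K$. It records every prediction about the group, such as that a given member always survives, or that at least one of three given members does. The next theorem shows that, apart from the existence of an equilibrium, Lemma 2 is the only general restriction on this family.

**Theorem 4 (Survivor Families).** *A family $\mathcal S$ of subsets of a finite set $K$ is the survivor family of $K$ in some environment if and only if it is nonempty and closed under taking supersets within $K$.*

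*Proof:* Closure under supersets follows from Lemma 2.

Nonemptiness follows by counting precarious countries, as in [5]. Among the allocations with no aid and no unsafe country, take one with the most precarious countries. A profitable deviation would have to enlarge the set of the deviator's adversaries that are not safe. Returning the deviator's aid to reserve and trimming its excess attacks would then give an allocation of the same kind with more precarious countries. So the chosen allocation is an equilibrium.

Conversely, let $\mathcal S$ be nonempty and closed under supersets. Put $\mathcal T=\{T\subseteq K:K\setminus T\notin\mathcal S\}$. Every member of $\mathcal T$ is nonempty and meets every member of $\mathcal S$. Give each $k\in K$ power 1 and a private adversary of power 2. For each $T\in\mathcal T$, add a country $g_T$ of power 2 whose friends are the members of $T$. There are no other relations.

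Suppose that the survivors in $K$ form a set $S\notin\mathcal S$, and let $T=K\setminus S$. Country $g_T$ survives whatever it does, and all its friends are unsafe. By giving its whole power to one of them, it rescues that friend and loses no goal. So the allocation is not an equilibrium.

Now let $S\in\mathcal S$, and allocate as follows, with all remaining power in reserve.

- Each $g_T$ gives $1/|\mathcal T|$ to one member of $S\cap T$.
- Each $k\in S$ is attacked with exactly $\sigma_k\le2$, and so is precarious.
- Each $k\in K\setminus S$ is attacked with 2. If it has a friend, it gives its whole power to one friend.

The unsafe countries are those of $K\setminus S$. Each has deficit 2 if it has a friend, and deficit 1 otherwise, so (a) holds. Each $g_T$ has free power $2-1/|\mathcal T|<2$. Each private adversary has margin 2, which exceeds the power of its opponent. Thus (b) holds, and Lemma 1 gives an equilibrium whose survivors in $K$ are exactly $S$. ∎

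## V. Conclusion

For $n\ge30$ and the Pareto notion of equilibrium, the bound $3^n$ of [1] can be lowered by exactly $2^n-1$. No further improvement follows from assuming at most 60 relations per country, nearly equal powers, or generic powers. For any preferences satisfying the axioms, the maximum remains $(1-o(1))3^n$.

Three questions are left open: the maximum for $n<30$, the least degree for which Theorem 1 holds, and the exact maximum under a fixed complete preference such as that of [5].
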